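# Small Symbolic Causal Networks for Random Databases End at the Pure Literal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The completeness theorem of Darwiche and Pearl supplies a symbolic causal network for every consistent database, once a suitable causal structure is chosen. We ask when this network can be small, allowing any causal structure but no new propositions. For a random database of about $\alpha n$ clauses of fixed length $k\ge3$ over $n$ propositions, we show that with probability tending to one: (1) below the pure literal threshold, which is about $1.637$ for $k=3$, the database is already a network; (2) at every density strictly between this threshold and the satisfiability threshold, every equivalent network has $2^{\Omega(n)}$ clauses; and (3) in the same range, for some constant $c>0$, the database is causally inconsistent with every structure having at most $cn$ exogenous propositions and at most $cn$ direct causes per proposition. The main tool is a resilience theorem for random $k$-SAT that holds at every density below the satisfiability threshold.

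## Introduction

Take the two rules

$$\begin{array}{lcl}\mathsf{overheated}\wedge\mathsf{running}&\supset&\mathsf{alarm}\\ \mathsf{muted}\wedge\mathsf{running}&\supset&\neg\mathsf{alarm}.\end{array}$$

They cannot both belong to the micro theory of $\mathsf{alarm}$, because together they forbid a state of its causes. If we may choose the causal structure, there is an easy way out. The proposition $\mathsf{overheated}$ occurs with only one sign, so the first rule can serve as its micro theory. The second can serve as that of $\mathsf{muted}$. Repeating this step, known as the *pure literal rule*, turns a database into a symbolic causal network without adding a clause. The procedure stops short only when every proposition in the remaining clauses occurs with both signs.

Such a failure looks like a syntactic accident. Theorem 2 of (Darwiche & Pearl 1994), applied to a complete acyclic graph, shows that every consistent database has a network. One might therefore hope that when the rule fails narrowly, a better structure and a modest number of derived clauses will suffice.

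We show that for random databases they do not. From the density at which the pure literal rule begins to fail, up to the density at which the database becomes inconsistent, every network over the same propositions is exponentially large. The bound survives arbitrary consistent revisions confined to a small constant fraction of the propositions. It also gives a quantitative form to Darwiche and Pearl's observation that large databases with many authors tend to be causally inconsistent.

We first state the results. We then introduce closed sets of propositions, use them to show that consistency is resilient, and derive the lower bound from large resolution trees. We close with applications to causal consistency, nonmonotonic reasoning, and directional resolution.

## Causal Networks and Random Databases

We recall the notions of (Darwiche & Pearl 1994). Let $V$ be a set of $n$ propositions. A **causal structure** is a directed acyclic graph on a subset of $V$. The other propositions are **exogenous**, and an assignment to them is an **extension**. The parents of a proposition are its **direct causes**.

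A **micro theory** for $p$ is a set of clauses over $p$, its direct causes, and the exogenous propositions. It must be satisfiable by a choice of $p$, whatever values the other propositions take. A **symbolic causal network** attaches a micro theory to each vertex of a causal structure and induces their union.

Our lower bound uses only the following property of networks; compare (Dechter & Pearl 1991).

**Definition 1 (Backtrack-Free).** *A set of clauses is backtrack-free if $V$ can be ordered so that every assignment to an initial segment that satisfies the clauses inside that segment extends to a model.*

A clause is *inside* a set if all its propositions belong to the set. Every network is backtrack-free: put the exogenous propositions first, and causes before effects.

A *random $j$-clause* is a uniformly chosen ordered tuple of $j$ literals on distinct propositions. Fix $k\ge3$ and $\alpha>0$. Throughout, $\Delta$ consists of a Poisson number, with mean $\alpha n$, of independent random $k$-clauses. Each possible clause is thus present independently. We write *whp* for "with probability tending to one as $n\to\infty$." Constants may depend on $k$ and $\alpha$.

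A **core** is a set of clauses in which every proposition that occurs does so with both signs. We use two known thresholds.

* Let
$$\alpha_{\rm pure}=\min_{y>0}\frac{2y}{k(1-e^{-y})^{k-1}}.$$
If $\alpha<\alpha_{\rm pure}$, then whp $\Delta$ contains no nonempty core (Mitzenmacher 1997; Molloy 2005).
* There is a constant $\alpha_{\rm sat}$ such that $\Delta$ is whp consistent for $\alpha<\alpha_{\rm sat}$ and whp inconsistent for $\alpha>\alpha_{\rm sat}$ (Carenini 2026; OpenAI 2026a).

Both statements also hold with exactly $\lfloor\alpha n\rfloor$ clauses. As $k$ grows, $\alpha_{\rm pure}$ tends to zero while $\alpha_{\rm sat}$ grows exponentially.

**Theorem 1.**

*(a) If $\alpha<\alpha_{\rm pure}$, then whp the clauses of $\Delta$ can be partitioned into the micro theories of a network with no exogenous propositions and $O(\log n)$ direct causes per proposition.*

*(b) If $\alpha_{\rm pure}<\alpha<\alpha_{\rm sat}$, there is $c>0$ such that whp every network over $V$ that is equivalent to $\Delta$ has more than $2^{cn}$ clauses.*

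*Proof of (a).* Repeatedly choose a proposition $p$ that occurs with exactly one sign in the remaining clauses. Remove the clauses containing it, make them its micro theory, and make their other propositions its direct causes. Whp there is no nonempty core, so every clause is removed. The graph is acyclic because $p$ occurs in no clause removed later. Whp every proposition occurs in $O(\log n)$ clauses. ∎

Part (b) is optimal up to the constant $c$, since a network on a complete acyclic graph needs at most one clause for each assignment to each proper initial segment. We prove it in a stronger form. A **revision of $\Delta$ on $X$** is a database obtained by replacing the clauses inside $X$ with arbitrary sentences over $X$.

**Theorem 2.** *If $\alpha_{\rm pure}<\alpha<\alpha_{\rm sat}$, there is $c>0$ such that whp the following holds. For every consistent revision $\Gamma$ of $\Delta$ on at most $cn$ propositions, every backtrack-free set of clauses over $V$ that is equivalent to $\Gamma$ has more than $2^{cn}$ members.*

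The closest earlier work on backtrack-free clause sets is (Dechter & Rish 1994). It bounds their size from above using induced width and diversity, and reports experiments on random databases. The construction in Theorem 1(a) is the case of zero diversity. The classical lower bounds for resolution on random clauses (Chvátal & Szemerédi 1988) concern inconsistent databases.

Thresholds for compiling consistent databases were studied experimentally in (Gupta, Roy, & Meel 2020). They were proved for random 2-CNFs and ordered binary decision diagrams in (de Colnet, Laarman, & Lee 2026), where a lower bound of $\exp(n^{\Omega(1)})$ begins at the treewidth threshold. To our knowledge, no superpolynomial lower bound was known for backtrack-free forms of consistent random databases under all orders.

## Closed Sets

We need to isolate small sets of propositions that interact only weakly with the rest of the database. Closure operations of this kind are familiar in proof complexity (Alekhnovich, Hirsch, & Itsykson 2005). We define ours by a submodular function, in the manner of (Hrushovski 1993).

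Let $F=\Delta\cup W$, where $W$ consists of a Poisson number, with mean $\beta n\ge0$, of independent random 2-clauses. Fix $0<\varepsilon\le1/10$ and a small $\eta>0$, and put
$$r=\frac{\eta n}{2k},\qquad s(t)=n^{1/30}t^{29/30}.$$

**Definition 2 (Closed Set).** *Let $e_j(Z)$ count the $j$-clauses of $F$ inside $Z$. The surplus of $Z$ is*
$$\psi(Z)=|Z|-(k-1-\varepsilon)e_k(Z)-e_2(Z).$$
*A set of size at most $\eta n$ is closed if every proper superset of size at most $\eta n$ has larger surplus. The closure $\operatorname{cl}(U)$ is a largest minimizer of $\psi$ among the supersets of $U$ of size at most $\eta n$.*

Closures are closed, and $\psi(\operatorname{cl}(U))\le\psi(U)\le|U|$. Adding a proposition raises the surplus by at most one.

Closure is also monotone. Suppose that $U\subseteq U'$ have closures $Z,Z'$ of size at most $\eta n/2$. Then $\psi(Z\cap Z')\ge\psi(Z)$, so submodularity gives $\psi(Z\cup Z')\le\psi(Z')$, and hence $Z\subseteq Z'$.

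**Lemma 1.** *For every sufficiently small $\eta$ there is $\gamma_0>0$, with $s(\gamma_0n)\le r/2$, such that the following hold when $\beta\le1/60$.*

*(a) For $1\le z\le\eta n$ and $D\ge0$, the expected number of sets of size $z$ and surplus at most $D$ is at most $4^{-z}(30n/z)^D$.*

*(b) Whp, for every integer $1\le t\le\gamma_0n$, every set of size at most $\eta n$ and surplus at most $2t$ has at most $s(t)$ members and meets at most $s(t)$ clauses.*

*Proof.* Put $x=z/n$ and $\lambda=30/x$. For a fixed set $Z$ of size $z$, and small $\eta$,
$$\mathbb E\,\lambda^{z-\psi(Z)}\le\exp\big(\alpha nx^k\lambda^{k-1-\varepsilon}+\beta nx^2\lambda\big)\le e^z.$$
Thus $\Pr(\psi(Z)\le D)\le e^z\lambda^{D-z}$. There are at most $(e/x)^z$ sets of size $z$, and $e^2/30<1/4$. This proves (a).

By (a), the expected number of sets with surplus at most $2t$ and size between $4t\ln(30n/t)$ and $\eta n$ is at most $(t/n)^t$. These bounds sum to $o(1)$ over $t\le\gamma_0n$.

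The number of clauses meeting a given set of size $z$ is dominated by a Poisson variable of mean $O(z)$. A Chernoff bound and a union bound show that whp every set of size $z$, for every $z$, meets $O(z\ln(en/z))$ clauses. Both quantities in (b) are therefore $O(t\ln^2(n/t))$, which is at most $s(t)$ when $\gamma_0$ is small. ∎

**Definition 3 (Loose Database).** *A set of clauses, each having between $2$ and $k$ literals on distinct propositions, is $r$-loose if every nonempty subset of at most $r$ clauses has a proposition that occurs in exactly one of them.*

Looseness rules out local contradictions in a strong sense:

> (∗) Any $r$ or fewer clauses of an $r$-loose database are satisfied both by some assignment $\tau$ and by its complement $\bar\tau$.

To see this, remove a clause with a proposition of its own and apply induction. Then set that proposition so that the clause has both a true and a false literal.

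If a $k$-clause has exactly one proposition in $Z$, its **stub** consists of its first two literals outside $Z$. Let $F^Z$ consist of the clauses of $F$ disjoint from $Z$, together with all stubs.

**Lemma 2.** *Let $Z$ be closed, with $|Z|\le\eta n/2$. Every clause that meets $Z$ without being inside it is a $k$-clause with exactly one proposition in $Z$. Moreover, $F^Z$ is $r$-loose.*

*Proof.* If a clause violated the first statement, adding its propositions to $Z$ would not raise the surplus.

Suppose that a nonempty set of at most $r$ clauses of $F^Z$ has no proposition occurring just once. Choose an originating clause of $F$ for each, and add their propositions to $Z$. This adds at most $k/2$ propositions per unshortened $k$-clause, one per clause of $W$, and $1+(k-3)$ per stub. None of these amounts exceeds the weight of the originating clause in $\psi$. The surplus does not rise and the size stays at most $\eta n$, a contradiction. ∎

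## Resilience of Consistency

Near $\alpha_{\rm sat}$ we have no convenient description of the models of $\Delta$. Yet the lower bound needs models with prescribed values on sets that are chosen after $\Delta$ is known. The next theorem supplies them.

**Theorem 3.** *For every $\alpha<\alpha_{\rm sat}$ and $\kappa>0$ there is $\gamma>0$ such that whp every $\kappa n$-loose database over $V$ with at most $\gamma n$ clauses outside $\Delta$ is consistent.*

The effect of fixing propositions chosen independently of a random formula was studied in (Basse-O'Connor, Overgaard, & Skjøtt 2025). In Theorem 3, an adversary sees $\Delta$ and then makes linearly many changes.

We first show that random 2-clauses do little harm, and then trade the adversary's clauses for random ones. The first step adapts the comparison of clause lengths and the independent tests of (OpenAI 2026a; 2026b); see also (Gamarnik 2026).

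**Lemma 3.** *If $\alpha<\alpha_{\rm sat}$ and $\beta$ is at most a sufficiently small constant, then $\Delta\cup W$ is consistent with probability at least $1/2$ for large $n$.*

*Proof.* We begin with an estimate over $u\ge n/2$ propositions. A sentence *kills* a set $S$ of assignments if no member of $S$ satisfies it. Let $f_j(S)$ and $\phi_j(S)$ be the probabilities that $S$ is killed by $j$ random $(k-1)$-clauses and by $j$ random $k$-clauses, respectively.

Suppose that $S\ne\emptyset$ and that exactly $b$ propositions are constant on $S$. One random $j$-clause kills $S$ with probability $p_j=2^{-j}\binom bj/\binom uj$. Let $g$ be a positive integer. If $b\ge k$ and $b/u\ge4k/g$, then $gp_k\ge2p_{k-1}$, so
$$\phi_g(S)\ge1-e^{-2p_{k-1}}\ge p_{k-1}.$$
Otherwise $p_{k-1}\le(b/2u)^2\le4k^2(g^{-2}+u^{-2})$. Replacing $d$ short clauses one at a time, conditionally on all other clauses, gives
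$$f_d(S)\le\phi_{dg}(S)+4k^2d\,(g^{-2}+u^{-2}).$$
With $g(y)=\lceil2k\sqrt{d/y}\,\rceil$, we obtain
$$f_d(S)^2=2\int_0^1(f_d(S)-y)_+\,dy\le2\int_0^1\phi_{dg(y)}(S)\,dy+\frac{8k^2d}{u^2}.\tag{1}$$

A *fork of size $d$* is a disjunction of two independent conjunctions, each of at most $d$ random $(k-1)$-clauses. It kills $S$ with probability at most $f_d(S)^2$.

Fix $\alpha<\alpha_1<\alpha_2<\alpha_{\rm sat}$, and take an independent sequence of random $k$-clauses. Let $S_m$ consist of the members of $S$ satisfying the first $m$ of them. Let $h(S)$ count the integers $0\le m\le\alpha_2n$ with $S_m\ne\emptyset$. For every $j$,
$$\sum_m\mathbb E\big[\mathbf 1_{S_m\ne\emptyset}\,\phi_j(S_m)\big]=\sum_m\Pr(S_m\ne\emptyset,\ S_{m+j}=\emptyset)\le j.$$
Applying (1) to each nonempty $S_m$ and summing shows that imposing a fork of size $d$ lowers $\mathbb E\,h(S)$ by $O(d^{3/2})$, uniformly in $S$.

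We now express $W$ through forks. Let $Y$ be the set of its propositions. Form a multigraph on $Y$ with an edge for every clause of $\Delta\cup W$ having at least two propositions in $Y$, joining the first two of them. We claim that, with probability at least $0.9$, this is a forest whose squared component sizes sum to $O(\beta n)$.

For the edges of $W$ alone, counting cycles and paths gives $O(\beta^2)$ expected cycles and $\mathbb E\,Q=O(\beta n)$, where $Q$ is the sum of squared component sizes. Given $W$, each pair in $Y$ independently receives a Poisson number of edges from $\Delta$, with mean at most $k^2\alpha/n$. Put $\theta=k^2\alpha Q/n$ and count sequences of components. A new cycle appears with probability at most $\sum_{j\ge1}\theta^j$, and the expected new sum of squares is at most $Q\sum_{j\ge0}\theta^j$. Markov's inequality proves the claim for small $\beta$.

Condition on such a forest and on the clauses that define it. Each component has two complementary assignments that make exactly one of the two literals of each edge true. Either assignment satisfies the clauses defining its edges.

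A clause with exactly one proposition in $Y$ is satisfied by one of the two assignments of its component. Under the other, it leaves an independent random $(k-1)$-clause on $V\setminus Y$. A component with $y$ propositions thus imposes a fork on $V\setminus Y$, whose size is Poisson with mean at most $k\alpha y$.

Let $S$ be the set of all assignments to $V\setminus Y$. For small $\beta$ we have $h(S)\ge\alpha_2n$ whp. The forks lower $h$ by $O(\beta n)$ in expectation, so with probability at least $0.9$ it stays above $\alpha_1n+1$. Take the clauses of $\Delta$ that avoid $Y$ as the beginning of the random sequence. Whp there are at most $\alpha_1n$ of them. On these events they are consistent with all the forks, and so $\Delta\cup W$ is consistent. ∎

The second step uses the minimal fragment argument of (Park & Pham 2024).

**Lemma 4.** *Let $\mathcal P$ be a family of subsets of a finite set, each of size at most $s$. Let $A$ be a random subset with $\Pr(I\subseteq A)\le a^{|I|}$ for all $I$. Let $W'$ be independent of $A$ and contain each element independently with probability $q$. Call $(A,W')$ bad if $A\in\mathcal P$, but there is no $I\subseteq A$ of size at most $j$ for which $W'\cup I$ contains a member of $\mathcal P$. Then*
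$$\Pr(\text{bad})\le\sum_{i>j}\Big(\frac{esa}{iq}\Big)^i.$$

*Proof.* For each set $G$ that contains a member of $\mathcal P$, fix one such member $\chi(G)$. Given a bad pair, choose a minimal $I\subseteq A$ such that $G=W'\cup I$ contains a member. Then $I$ is disjoint from $W'$, has size $i>j$, and lies in $\chi(G)$ by minimality.

For fixed $G$ and $I$,
$$\Pr(W'=G\setminus I,\ I\subseteq A)\le(a/q)^i\Pr(W'=G).$$
Sum over the at most $(es/i)^i$ subsets of $\chi(G)$ of size $i$, and then over $G$ and $i$. ∎

*Proof of Theorem 3.* Take $\varepsilon=1/10$, and take $\eta$ small enough that $r\le\kappa n$. It suffices to treat $r$-loose databases, which we simply call loose.

**Splitting a contradiction.** Assume the conclusion of Lemma 1(b) for $F$. Let $\Phi$ be loose and inconsistent, with $|\Phi\setminus F|\le t\le\gamma_0n$. Let $Z$ be a closed set of surplus at most $2t$ that contains the propositions of $\Phi\setminus F$.

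At most $s(t)+t\le r$ clauses of $\Phi$ are inside $Z$. By (∗), complementary assignments $\tau,\bar\tau$ to $Z$ satisfy them. Write $F^\circ$ for the clauses of $F$ disjoint from $Z$. Write $A_\tau$ for the stubs of those clauses whose single literal on $Z$ is false under $\tau$. Then
$$F^\circ\cup A_\tau\ \text{ and }\ F^\circ\cup A_{\bar\tau}\ \text{ are loose and inconsistent, and }\ |A_\tau|,|A_{\bar\tau}|\le s(t).\tag{2}$$
Looseness follows from Lemma 2. A model of $F^\circ\cup A_\tau$ would combine with $\tau$ to satisfy $\Phi$, and likewise for $\bar\tau$.

For fixed $Z$ and $\tau$, the sets $A_\tau$ and $A_{\bar\tau}$ are independent. We will use this to square the bound of Lemma 4.

**Shrinking the adversary's part.** Call $F$ *$t$-fragile* if there is a loose inconsistent $\Phi$ such that $\Phi\setminus F$ consists of at most $t$ two-literal subclauses of clauses of $\Delta$.

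For a small constant $\gamma_1>0$, put $t_0=\lfloor\gamma_1n\rfloor$ and $t_{i+1}=\lfloor3t_i/4\rfloor$, stopping at $t_\ell=0$. Let $F_0=\Delta$. Obtain $F_{i+1}$ from $F_i$ by adding two independent Poisson collections $W',W''$ of random 2-clauses, each of mean $n(t_i/n)^{1/10}$. The total mean is $O(\gamma_1^{1/10}n)$, so Lemmas 1 and 3 apply to $F_\ell$. The conclusion of Lemma 1(b) for $F_\ell$ implies it for every $F_i$.

Suppose that this conclusion holds and that $F_i$ is $t$-fragile, where $t=t_i$. Choose a clause of $\Delta$ containing each of the added subclauses. The propositions of the chosen clauses form a set of surplus at most $(1+\varepsilon)t$. If this set has fewer than $t$ members, enlarge it to exactly $t$. Its closure $Z$ in $F_i$ satisfies
$$t\le|Z|\le s(t),\qquad\psi(Z)\le1.1\,t,$$
and (2) holds for some $\tau$.

Let $\mathcal P$ consist of the sets $P$ of at most $s(t)$ two-literal clauses for which $F_i^\circ\cup P$ is loose and inconsistent. If $F_{i+1}$ is not $t_{i+1}$-fragile, then both $(A_\tau,W')$ and $(A_{\bar\tau},W'')$ are bad in the sense of Lemma 4, with $j=3t/4$.

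To bound the probability of this, fix any $Z$ with $t\le|Z|\le s(t)$ and any $\tau$, and condition on $F_i^\circ$. Let $N_2$ be the number of possible 2-clauses. We may take $a=2k\alpha s(t)/N_2$, and we have $q\ge n(t/n)^{1/10}/(2N_2)$. For $i'>3t/4$ and small $\gamma_1$,
$$\frac{e\,s(t)\,a}{i'q}\le15k\alpha\,(t/n)^{5/6}\le(t/n)^{4/5}.$$
Each pair is therefore bad with probability at most $2(t/n)^{0.6t}$.

The two pairs are independent of each other and of the clauses inside $Z$, which determine $\psi(Z)$. Summing over $Z$ and $\tau$ by Lemma 1(a), we bound the probability that round $i$ fails by
$$\sum_{z\ge t}2^z4^{-z}(30n/t)^{1.1t}\cdot4(t/n)^{1.2t}\le4\big(43\,(t/n)^{0.1}\big)^t.$$
For small $\gamma_1$, these bounds sum to $o(1)$ over the distinct values $t=t_i$.

A 0-fragile database is inconsistent. Lemma 3 therefore gives
$$\Pr(\Delta\text{ is }t_0\text{-fragile})\le\tfrac12+o(1).$$

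**Concentration.** Let $R$ be the minimum of $|\Phi\setminus\Delta|$ over all loose inconsistent $\Phi$, capped at $n$. Choose $\gamma>0$ so that $t=\lceil2k\gamma n\rceil$ satisfies $s(t)\le t_0$.

If $R\le2\gamma n$, apply (2) with $F=\Delta$ to the closure of the propositions of $\Phi\setminus\Delta$. Whenever the conclusion of Lemma 1(b) holds, this shows that $\Delta$ is $t_0$-fragile. Hence $\Pr(R>2\gamma n)\ge1/2-o(1)$.

Adding or deleting one clause changes $R$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}R\le\alpha n$. By Chebyshev's inequality, $R$ is whp within $n^{2/3}$ of its mean. That mean is thus at least $2\gamma n-n^{2/3}$, and whp $R>\gamma n$. ∎

## Resolution Trees

From now on $W$ is empty and $\alpha_{\rm pure}<\alpha<\alpha_{\rm sat}$. We show that every order leads to a contradiction that involves linearly many clauses and that no short clause on the earlier propositions can detect.

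We first show that cores survive deletions. The proof uses the exponential clocks of (Janson & Luczak 2007).

**Lemma 5.** *There is $\mu>0$ such that whp, for every set $X$ of at most $\mu n$ propositions, $\Delta$ contains a nonempty core avoiding $X$.*

*Proof.* Fix $\alpha_{\rm pure}<\alpha_1<\alpha$. It suffices to show that $m=\lfloor\alpha_1n\rfloor$ random clauses lack a nonempty core with probability $e^{-\Omega(n)}$. Indeed, for small $\mu$, at least $\alpha_1n$ clauses avoid any fixed $X$ except with exponentially small probability, and they are random clauses on $V\setminus X$. Neither exponential bound worsens as $\mu$ decreases, so a union bound over $X$ finishes the proof.

We may draw the $km$ literal occurrences independently, since with probability bounded away from zero no clause repeats a proposition. Put $d=k\alpha_1/2$. By the definition of $\alpha_{\rm pure}$, some $x\in(0,1)$ satisfies
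$$x^{k/(k-1)}<x(1-e^{-dx}).\tag{3}$$

Reveal the literals first, and give each occurrence an independent exponential clock of rate one. Then form the clauses as follows. Pick a remaining occurrence, choosing one whose complementary literal no longer remains if possible. Remove it, and then remove the next $k-1$ remaining occurrences whose clocks ring. These $k$ occurrences form a clause. By memorylessness, the resulting partition is uniform.

Call an occurrence *protected* if, at time $\ln(1/x)$, its clock has not rung and some occurrence of the complementary literal has not rung either. For each fixed $\theta>0$, the following hold except with probability $e^{-\Omega(n)}$.

* At most $(x^{k/(k-1)}+\theta)km$ occurrences remain at that time. This follows from a Chernoff bound, since the waiting times are independent exponentials whose rates run down through the integers below $km$ not divisible by $k$.
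* At least $(x(1-e^{-dx})-\theta)km$ occurrences are protected. For this, cap the contribution of each proposition at a large constant and apply the bounded differences inequality.

If there is no nonempty core, every pick is of a literal whose complement no longer remains. The first pick of a given proposition then requires all its occurrences of the opposite sign to have rung. Hence all protected occurrences remain at time $\ln(1/x)$. For small $\theta$, this contradicts (3). ∎

**Constants.** Put $B=\lceil4\alpha/\mu\rceil$ and $\varepsilon=1/(108B)$. Take $\eta$ and $\gamma_0$ from Lemma 1, and take $\gamma$ from Theorem 3 with $\kappa=\eta/(2k)$. Choose positive constants $\nu,\nu',c$ in that order, each sufficiently small, so that
$$M=\lceil\nu n\rceil,\qquad w=\lceil\nu'n\rceil,\qquad t^*=\lceil6cn/\nu'\rceil$$
satisfy
$$(k+1)M\le\gamma_0n,\quad s((k+1)M)\le\gamma n,\quad s(w)<M/2,\quad w\le\mu n,\quad s(t^*)\le w/2.$$

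The *incidence graph* of $\Delta$ joins each clause to its propositions. Distances refer to this graph unless stated otherwise. Its expected number of cycles of length at most $1/\varepsilon$ is $O(1)$, so whp at most $\ln n$ propositions lie on such *short* cycles.

Fix a database $\Delta$ that has this property, has at most $2\alpha n$ clauses, and satisfies the conclusions of Lemma 1(b), Lemma 5, and Theorem 3. The rest of the argument is deterministic. Applying Lemma 2 and Theorem 3 to $\Delta^Z$ gives:

> (E) If $Z$ is closed and $\psi(Z)\le(k+1)M$, then some assignment to $V\setminus Z$ satisfies every clause of $\Delta$ that is not inside $Z$.

Let $Z_0$ be any closed set of size at most $w/2$ that contains all propositions on short cycles. We will specify it at the end.

**A stable core.** Start with the largest core avoiding $Z_0$. Whenever passing to the largest subcore avoiding some proposition would discard more than $B$ clauses, do so. This happens at most $2\alpha n/B\le\mu n/2$ times. The result $K$ is the largest core avoiding a set of at most $\mu n$ propositions, so it is nonempty.

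Let $L_y$ be the set of clauses discarded in passing from $K$ to its largest subcore avoiding $y$. Then $|L_y|\le B$. Each clause discarded by the pure literal rule shares a proposition with one discarded earlier. Hence every proposition of $L_y$ is within distance $2B$ of $y$.

If the members of $Y$ are pairwise more than $4B$ apart, then
$$K_Y=K\setminus\bigcup_{y\in Y}L_y$$
is a core. Indeed, each proposition occurs in at most one $L_y$, so its clauses in $K_Y$ are those it has in $K$ or in one of the cores $K\setminus L_y$.

A growing tree of linear size tends to run into itself. The following definition lets us prevent this.

**Definition 4 (Admissible Set).** *For $T\subseteq K$ with $|T|\le M$, let $Z_T$ be the closure of $Z_0$ together with the propositions of $T$. A cut for $T$ is a set $Y\subseteq Z_T$ such that*

1. *the members of $Y$ are at distance more than $4B$ from each other and from $Z_0$;*
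2. *the incidence graph of the clauses inside $Z_T$ becomes a forest when the propositions in $Z_0\cup Y$ are deleted;*
3. *$T\subseteq K_Y$.*

*The set $T$ is admissible if it has a cut.*

We have $\psi(Z_T)\le(k+1)M$, so $|Z_T|\le r/2$. The empty set is admissible. Subsets of admissible sets are admissible: intersect the cut with the smaller closure. An admissible set avoids $Z_0\cup Y$, so its own incidence graph is a forest.

The next proof uses the long paths of degree-two vertices found in very sparse graphs, as in (Arora et al. 2006).

**Lemma 6.** *If $Y$ is a cut for $T$, $|T|<M$, and $C\in K_Y$, then $T\cup\{C\}$ is admissible.*

*Proof.* Let $Z=Z_T$ and $Z'=Z_{T\cup\{C\}}$, so that $Z\subseteq Z'$.

An *ear* of $Z$ is a path between two of its propositions, possibly equal, through $j$ clauses not inside $Z$ and $j-1$ propositions outside $Z$. These clauses bring at most $(k-1)j-1$ new propositions. Since $Z$ is closed, $j>1/\varepsilon$. The same holds for ears of $Z'$.

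Form a graph $H$ on the propositions of $Z'$ and the clauses inside $Z'$ but not inside $Z$, joined by incidence, with all of $Z$ merged into one vertex $o$. Let $v$ be the image in $H$ of some proposition of $C$. Every cycle of $H$ has length at least $1/\varepsilon$. A cycle through $o$ is an ear, and any other cycle avoids $Z_0$.

Since $Z$ is closed, any $j\ge1$ clauses of $H$ have more than $(k-1-\varepsilon)j$ propositions outside $Z$. Thus a subgraph containing $o$ and exactly $j$ clauses has
$$\#\text{edges}-\#\text{vertices}<\varepsilon j.\tag{4}$$
This is immediate when all $kj$ edges at those clauses are present. Restoring a missing edge adds at most one vertex, so it holds in general.

*Claim.* In every subgraph $H'$ containing $o$ and $v$, some set of propositions meets all cycles, and its members are at distance more than $4B$ in $H'$ from each other and from $o$ and $v$.

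We use induction. If $H'$ is a forest, take the empty set. If a vertex other than $o,v$ has degree at most one, delete it, which changes no cycle and no other distance.

Otherwise, we find a path of length at least $12B$, possibly with equal ends, whose interior vertices have degree two and differ from $o,v$. Call $o$, $v$, and the vertices of degree at least three *branch vertices*. A component without branch vertices is a long cycle and supplies such a path.

Suppose there is no such component. Let $H'$ have $e$ edges, $p$ vertices, and $b$ branch vertices. Summing degrees gives $b\le2(e-p)+6$. The edges split into $e-p+b$ paths between branch vertices. By (4) and $e\ge1/\varepsilon$,
$$e-p+b\le3(e-p)+6\le9\varepsilon e.$$
One of these paths therefore has length at least $1/(9\varepsilon)=12B$.

Delete the interior of the path and apply induction. Add to the resulting set a proposition of the path that is more than $4B$ steps from both ends. Restoring so long a path creates no new distance of $4B$ or less between the other vertices. This proves the claim.

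Let $Y'$ be the set obtained for $H$. A path of length at most $4B$ between propositions of $Z'$ uses only clauses inside $Z'$, since otherwise it would contain a short ear. Such a path projects to a walk in $H$ of no greater length. Hence $Y\cup Y'$ satisfies condition 1.

A cycle violating condition 2 would use a clause not inside $Z$, and would yield a cycle of $H$ avoiding $Y'$. So condition 2 holds.

Finally, each clause of $T\cup\{C\}$ has a proposition whose image is $o$ or $v$. It therefore belongs to no $L_y$ with $y\in Y'$, which gives condition 3. ∎

A **resolution tree** is a set of clauses whose incidence graph is a tree, and in which each proposition occurs either once, as a *leaf*, or twice with opposite signs, as a *pivot*.

**Lemma 7.** *For every order on $V$, there are a final segment $S$ and an admissible resolution tree with at least $M/2$ clauses whose pivots lie in $S$ and whose leaves lie outside $S$.*

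*Proof.* An admissible resolution tree with fewer than $M$ clauses can be grown at any leaf. If $Y$ is its cut, the core $K_Y$ has a clause containing that leaf with the opposite sign. Adding this clause preserves admissibility by Lemma 6. The new incidence graph is a forest, so the clause shares no other proposition with the tree.

Each clause of $K$ is admissible on its own, again by Lemma 6. Hence admissible resolution trees with $M$ clauses exist. Let $S'$ be the shortest final segment containing all pivots of such a tree. Its first element $x$ is a pivot of that tree. Put $S=S'\setminus\{x\}$.

Split the tree at $x$ and keep the larger part. This is an admissible resolution tree with at least $M/2$ clauses and all pivots in $S$. Grow it as long as it has a leaf in $S$. By the minimality of $S'$, it never reaches $M$ clauses, so the process ends with no leaf in $S$. ∎

It remains to compare this tree with a supposed small network. We first dispose of the long clauses by the greedy restriction used in size–width arguments (Ben-Sasson & Wigderson 2001).

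*Proof of Theorem 2.* Let $\Gamma$ be a consistent revision of $\Delta$ on $X$, with $|X|\le cn$. Suppose that $N$ is backtrack-free, is equivalent to $\Gamma$, and has at most $2^{cn}$ clauses. Call a clause *wide* if it mentions at least $w$ propositions.

**Satisfying the wide clauses.** We maintain a closed set $Z$ and an assignment $\rho$ to $Z$ that satisfies the sentences of $\Gamma$ inside $Z$. Initially, $Z$ is the closure of $X$ together with the propositions on short cycles, and $\rho$ is the restriction of a model of $\Gamma$.

Suppose that $|Z|\le w/2$ and that some wide clauses of $N$ are not yet satisfied. Some literal on a proposition $p\notin Z$ occurs in at least a fraction $w/(4n)$ of them. Put $Z'=\operatorname{cl}(Z\cup\{p\})$. The clauses newly inside $Z'$ correspond to at most $r$ clauses of the loose database $\Delta^Z$. By (∗), two complementary assignments to $Z'\setminus Z$ satisfy them. Extend $\rho$ by the one that makes our literal true, and replace $Z$ by $Z'$.

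Each step raises the surplus by at most one, and at most $4cn/\nu'+1$ steps are needed. The surplus thus stays below $t^*$. Lemma 1(b) then justifies both bounds used at each step, namely $|Z|\le s(t^*)\le w/2$ and the bound of $r$ clauses. Let $Z_0$ be the final set.

**An assignment with no extension.** Apply Lemma 7 to this $Z_0$ and an order along which $N$ is backtrack-free. We obtain a final segment $S$ and a tree $T$ with cut $Y$. Assign all propositions except the pivots of $T$ as follows.

* On $Z_0$, use $\rho$.
* Outside $Z_T$, use the assignment given by (E).
* Make every leaf literal of $T$ false.
* Root each nontrivial component of the forest in Definition 4 at a proposition, choosing one of $T$ in the component containing $T$. Each clause inside $Z_T$ but not inside $Z_0$ has at most one proposition in $Z_0\cup Y$, by Lemma 2 and condition 1. Since $k\ge3$, it has a child in the forest. If the clause is not in $T$, this child does not occur in $T$, and we set it to satisfy the clause.
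* Set the remaining non-pivots arbitrarily.

The resulting partial assignment $\sigma$ satisfies every wide clause of $N$, and every sentence of $\Gamma$ except the clauses of $T$.

For each $C\in T$, complete $\sigma$ to an assignment $\sigma_C$ by setting each pivot to satisfy the one of its two clauses that is farther from $C$ in $T$. Then $\sigma_C$ satisfies all of $\Gamma$ except $C$.

The restriction of $\sigma$ to the initial segment $V\setminus S$ extends to no model of $\Gamma$. Indeed, $T\subseteq\Gamma$, all its leaf literals are false, and each of its $|T|-1$ pivots can satisfy only one of its clauses. Since $N$ is backtrack-free, this restriction falsifies a clause $D\in N$ inside $V\setminus S$. The clause $D$ is not wide, and every $\sigma_C$ falsifies it.

**The contradiction.** Let $Z_D$ be the closure of $X$ together with the propositions of $D$. Its surplus is at most $2w$, so $|Z_D|\le s(w)<M/2$. The tree $T$ has at least $M/2$ propositions, so some $C\in T$ is not inside $Z_D$.

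Use $\sigma_C$ on $Z_D$, and use the assignment given by (E) outside $Z_D$. This is a model of $\Gamma$ that falsifies $D$, although $\Gamma$ is equivalent to $N$. ∎

Taking $X=\emptyset$ proves Theorem 1(b).

## Applications

We continue to assume $\alpha_{\rm pure}<\alpha<\alpha_{\rm sat}$, and put $c'=c/(2k)$.

**Causal consistency.** An extension $\mathcal E$ is *causally consistent* with a database if their union $\Gamma$ is consistent and finds each proposition of the structure independent of its other non-descendants, given its direct causes. Independence means that, once the direct causes are assigned, a value of the proposition and an assignment to those non-descendants are jointly consistent with $\Gamma$ whenever each is. A database is causally consistent if it has such an extension.

**Corollary 1.** *For $\alpha_{\rm pure}<\alpha<\alpha_{\rm sat}$, whp $\Delta$ is causally inconsistent with every causal structure that leaves at most $c'n$ propositions of $V$ exogenous and gives each proposition at most $c'n$ direct causes.*

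*Proof.* Suppose that $\mathcal E$ is causally consistent. Then $\Gamma=\Delta\cup\{\mathcal E\}$ is a consistent revision on the exogenous propositions.

Let $N$ contain the literals of $\mathcal E$. For each $p$ in the structure, and each assignment $\pi$ to its direct causes that is consistent with $\Gamma$, add the clause excluding the value of $p$ that is inconsistent with $\Gamma\cup\{\pi\}$, if there is one. All these clauses follow from $\Gamma$.

Order the exogenous propositions first, and causes before effects. By independence and induction along this order, every assignment to an initial segment that satisfies the clauses of $N$ inside it is consistent with $\Gamma$. Thus $N$ is backtrack-free and equivalent to $\Gamma$. It has at most $n2^{c'n}<2^{cn}$ clauses, contrary to Theorem 2. ∎

**Nonmonotonic reasoning.** Darwiche and Pearl propose that a formalism which minimizes abnormality should select only causally consistent extensions. To model this, replace each $C\in\Delta$ by $C\vee\mathsf{ab}_C$, where the $\mathsf{ab}_C$ are new exogenous propositions. Logical consistency whp requires no abnormality at all. Causal consistency requires linearly many.

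**Corollary 2.** *For $\alpha_{\rm pure}<\alpha<\alpha_{\rm sat}$, whp the following holds for every causal structure with vertex set $V$ and at most $c'n$ direct causes per proposition. Every causally consistent extension makes more than $c'n$ of the $\mathsf{ab}_C$ true.*

*Proof.* An extension with at most $c'n$ abnormalities has the effect of deleting that many clauses from $\Delta$. This is a revision on at most $kc'n\le cn$ propositions, and the preceding proof applies. ∎

**Directional resolution.** On a consistent input, the Davis–Putnam procedure along a given order produces an equivalent set of clauses that is backtrack-free along that order (Dechter & Rish 1994). Below $\alpha_{\rm pure}$, whp some order generates no resolvents. Strictly between $\alpha_{\rm pure}$ and $\alpha_{\rm sat}$, Theorem 2 shows that whp every order generates $2^{\Omega(n)}$ clauses. Deleting tautologies and subsumed clauses cannot avoid this, because the theorem applies to every equivalent backtrack-free output.

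## Conclusion

For random databases with clauses of fixed length $k\ge3$, the size of the smallest symbolic causal network jumps from linear to exponential at the pure literal threshold. It stays exponential at every larger density below the satisfiability threshold. In this range, the completeness theorem for these networks cannot be supplemented with a subexponential bound on the number of clauses.

The results concern micro theories written as clauses over the original propositions. They make no claim at the two thresholds themselves, and the constant in the exponent depends on the density. It remains open whether a sublinear number of new exogenous propositions, forgotten when the network is compared with the database, can make the network small above $\alpha_{\rm pure}$.
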